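\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\operatorname{st}}

\begin{document}

\title{Sharp worst-case complexity of a penalty decomposition derivative-free
method with prescribed monotone parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the penalty decomposition derivative-free method of Cecere, Lapucci,
Pucci and Sciandrone for minimizing a sum of coercive functions with Lipschitz
gradients over a closed convex set. For a fixed number of variables and terms,
geometric parameter sequences give an $\epsilon$-stationary point in
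$O(\epsilon^{-4})$ function evaluations. We prove that this order is sharp. For
all line-search constants, all small $\epsilon$, and all prescribed sequences of
nondecreasing penalty parameters $\tau_k\ge1$ and nonincreasing tolerances, we
construct a problem with two terms, seven variables and two linear inequality
constraints on which the method needs $\Omega(\epsilon^{-4})$ evaluations. With
bound constraints only, the sharp order is $\epsilon^{-3}$. It is also
$\epsilon^{-3}$ over general convex sets if the sufficient decrease constant is
made proportional to the penalty parameter.
\end{abstract}

\noindent\textbf{AMS classification:} 90C56, 90C30, 90C26, 90C60

\section{Introduction}\label{sec1}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in X}\; f(x)=\sum_{j=1}^m f_j(x_{S_j}),
\end{equation}
where $X\subseteq\R^n$ is nonempty, closed and convex, the index sets $S_j$
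cover $\{1,\dots,n\}$, and the smooth terms $f_j$ are known only through their
values.

Cecere, Lapucci, Pucci and Sciandrone \cite{CLPS} proposed a penalty
decomposition derivative-free method (\texttt{PDDF}) for \eqref{prob}. Each term
receives its own copy of the variables, tied to $x$ by a quadratic penalty with
parameter $\tau_k$. Coordinate line-searches on the copies alternate with exact
minimization in $x$ until a tolerance $\xi_k$ is met. They prove that limit
points are stationary whenever $\tau_k\to\infty$ and $\xi_k\to0$, with no
relation required between the two sequences. They give no rate, and we ask what
rate this freedom allows.

Several derivative-free methods reach an $\epsilon$-stationary point in
$O(\epsilon^{-2})$ evaluations; see \cite{BKLL,BCLL} for line-search methods
without constraints or with bounds, and \cite{HR,LST} for convex constraints and
proximal terms. The constant in \cite{BKLL} is quadratic in the Lipschitz
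constant of the gradient, which for a penalty function grows like $\tau_k$. For
quadratic penalty methods that use gradients, upper bounds are given in
\cite{Gra,GG}. If $X=\R^n$, all terms depend on all variables and the copies are
minimized exactly, the inner loop of \texttt{PDDF} becomes FedProx
\cite{FedProx}. Its fixed points are biased \cite{PW}, and an $O(\epsilon^{-3})$
bound is known for smooth Lipschitz terms \cite{YL}. We know of no earlier
complexity bound, upper or lower, for \texttt{PDDF}.

These results suggest the order $\epsilon^{-3}$. We show that the answer depends
on the feasible set. Let the terms be coercive with Lipschitz gradients, let $m$
and $n$ be fixed, and let $\gamma$ be the sufficient decrease constant.
\begin{itemize}
\item[(i)] With geometric sequences, \texttt{PDDF} needs
$O(\gamma^{-1}\epsilon^{-4})$ inner iterations (Theorem~\ref{thm:upper}). For
small $\epsilon$ and \emph{any} prescribed nondecreasing $\tau_k\ge1$ and
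nonincreasing $\xi_k$, which may depend on $\epsilon$, there is a problem with
$m=2$, $n=7$ and two linear constraints that requires
$\Omega(\gamma^{-1}\epsilon^{-4})$ inner iterations (Theorem~\ref{thm:main}).
This is our main result.
\item[(ii)] The upper bound improves to $O(\epsilon^{-3})$ if $X$ is a box
(Theorem~\ref{thm:box}), or if $\gamma$ is replaced by $\gamma\tau_k$
(Theorem~\ref{thm:upper}).
\item[(iii)] Neither bound in (ii) can be improved by any nondecreasing
$\tau_k\ge1$ and any tolerances (Theorem~\ref{thm:cubic}).
\end{itemize}

The lower bound in (i) comes from a cycle of period three. An extrapolation step
may cross a one-dimensional minimizer and land almost at the mirror point, where
it gains very little. In our example three components do this repeatedly. Their
steps nearly cancel in the projection onto $X$, so $x$ hardly moves although it
is not stationary. Three other components take much shorter steps and, through
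the constraints, shift the minimizers just enough to keep the long steps
acceptable.

Some ingredients have precedents. It is observed in \cite{BKLL} that
extrapolation may discard its best point. Long slopes of size $\epsilon$ are
standard in examples of slow convergence \cite{CGT}. Two terms pulling in
opposite directions appear in the lower bound for federated averaging in
\cite{SCAFFOLD}. Cycling of coordinate methods, by a different mechanism, goes
back to Powell \cite{Powell}.

Section~\ref{sec2} recalls the method and gives the general upper bounds.
Section~\ref{sec3} introduces a family of problems and proves (iii).
Section~\ref{sec4} proves the main result, Section~\ref{sec5} treats bound
constraints, and Section~\ref{sec6} concludes.

\subsubsection*{Notation}
We write $\Pi_X$ for the projection onto $X$ and
$\chi(x)=\|x-\Pi_X[x-\nabla f(x)]\|$. A point $x\in X$ is $\epsilon$-stationary
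if $\chi(x)\le\epsilon$. Vector inequalities are componentwise, $e_p$ is a
coordinate vector, and $\log^+=\max\{\log,0\}$. A power of $\theta$ always has
an integer exponent.

\section{The penalty decomposition derivative-free method}\label{sec2}
Let $N=\sum_j|S_j|$ and $Ex=(x_{S_1},\dots,x_{S_m})\in\R^N$. For
$y=(y_1,\dots,y_m)\in\R^N$ set
\[
\Phi(y)=\sum_{j=1}^m f_j(y_j),\qquad
P_\tau(x,y)=\Phi(y)+\frac\tau2\|Ex-y\|^2 .
\]
The method starts from $x^0\in X$ and $y^0=Ex^0$. Its parameters are
$\theta\in(0,1)$ and sequences $\tau_k\ge1$, $\xi_k>0$ and
$\gamma_k\in(0,\tau_k]$. In \cite{CLPS}, $\gamma_k=\gamma\in(0,1)$ for all $k$.
Outer iteration $k=1,2,\dots$, which we call a \emph{stage}, is as follows.
\begin{enumerate}
\item Set $(x,y)=(x^{k-1},y^{k-1})$ if
$P_{\tau_k}(x^{k-1},y^{k-1})\le f(x^0)$, and $(x,y)=(x^0,y^0)$ otherwise. Set
the tentative stepsizes $\tilde\alpha_1,\dots,\tilde\alpha_N$ to $1$.
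\item (\emph{Sweep}.) For $p=1,\dots,N$, call a step $s\ne0$ \emph{acceptable}
if
\[
P_{\tau_k}(x,y+se_p)\le P_{\tau_k}(x,y)-\gamma_ks^2 .
\]
If $s=\tilde\alpha_p$, or else $s=-\tilde\alpha_p$, is acceptable, replace $s$
by $s/\theta$ as long as $s/\theta$ is acceptable, then set $y\leftarrow y+se_p$
and $\tilde\alpha_p\leftarrow|s|$. Otherwise the search \emph{fails}, and
$\tilde\alpha_p\leftarrow\theta\tilde\alpha_p$.
\item If $\max_p\tilde\alpha_p\le\xi_k/\tau_k$, end the stage and let
$(x^k,y^k)$ be the pair at which the last sweep began. Otherwise set
$x\leftarrow\arg\min_{x'\in X}P_{\tau_k}(x',y)$ and return to Step 2.
\end{enumerate}
These are Algorithms 1--3 of \cite{CLPS}, with the starting rule of Remark~1 and
the stopping rule of Section~3.2 of that paper. The stopping rule there also
tests stationarity in $x$. That test always holds, since every sweep begins with
$x$ optimal for $y$. An \emph{iterate} is any value taken by $x$, in the inner
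or the outer loop.

\subsection{Complexity analysis}
We use the hypotheses of \cite{CLPS} and name their constants.
\begin{assumption}\label{ass}
Each $f_j$ is coercive and has an $L$-Lipschitz gradient, and
$f(x^0)-\min\Phi\le\Delta$.
\end{assumption}

\begin{remark}
We count sweeps. A search evaluates one term at least once, and at most three
times plus once per accepted extrapolation. No step is longer than
$\sqrt{\Delta/\gamma_k}$. So, within a stage, the accepted extrapolations of a
component exceed its failures by at most
$\log^+_{1/\theta}\sqrt{\Delta/\gamma_k}$. All our bounds therefore hold for
evaluations too, with the same order in $\epsilon$.
\end{remark}

In this section $C$ denotes constants depending only on $m,n,L,\Delta,\theta$.
Fix a stage and write $\tau=\tau_k$. Sweep $\ell=0,1,\dots$ begins at
$(x_{(\ell)},y_{(\ell)})$. Let $\delta_\ell$ be the length of its longest step
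and $A_{\ell+1}$ the largest tentative stepsize after it, with $A_0=1$. Then
$\delta_\ell\le A_{\ell+1}$, and we call the sweep \emph{leading} if equality
holds. The first estimate below is essentially \cite[Prop.~3.1]{CLPS}.

\begin{proposition}\label{prop:grad}
Under Assumption~\ref{ass},
$\|\nabla_yP_\tau(x_{(\ell)},y_{(\ell)})\|\le C\tau A_{\ell+1}$ and
$\chi(x^k)\le C(\xi_k+1/\tau_k)$.
\end{proposition}
\begin{proof}
Let $\phi(s)=P_\tau(x,y+se_p)$ when component $p$ is searched. If the search
fails at stepsize $a$, then $|\phi'(0)|\le(\gamma_k+(L+\tau)/2)a$. If it ends
with a step $s$, then $s$ is acceptable and $s/\theta$ is not, and the same
bound holds with $a=|s|/\theta$. In both cases $a\le A_{\ell+1}/\theta$. Since
$\|y-y_{(\ell)}\|\le\sqrt NA_{\ell+1}$, the first estimate follows.

At $(x,y)=(x^k,y^k)$ we thus have $\|\nabla_yP_\tau\|\le C\xi_k$. Since
$\Phi(y)\le f(x^0)$, we have $\|\nabla\Phi(y)\|\le\sqrt{2L\Delta}$, and so
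$\tau\|Ex-y\|\le\sqrt{2L\Delta}+C\xi_k$. Optimality of $x$ gives
$x=\Pi_X[x-\nabla_xP_\tau]$. Hence
\[
\chi(x)\le\|\nabla f(x)-\nabla_xP_\tau\|
=\|E^T(\nabla\Phi(Ex)-\nabla\Phi(y)+\nabla_yP_\tau)\|
\le C(\xi_k+1/\tau).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\tau_k=2^k$ and $\xi_k=2^{-k}$, and let
$\gamma,\epsilon\in(0,1)$. An $\epsilon$-stationary $x^k$ is produced within
$C\gamma^{-1}\epsilon^{-4}$ sweeps if $\gamma_k=\gamma$, and within
$C\gamma^{-1}\epsilon^{-3}$ sweeps if $\gamma_k=\gamma\tau_k$.
\end{theorem}
\begin{proof}
If sweep $\ell$ is not leading, then $A_{\ell+1}\le\theta A_\ell$. So either
$A_{\ell+1}\le\theta^{\ell+1}$, or $A_{\ell+1}\le\theta^{\ell-t}\delta_t$ for
the last leading sweep $t\le\ell$. Every sweep but the last has
$A_{\ell+1}>\xi_k/\tau_k$. The number of sweeps in stage $k$ is therefore at
most
\begin{equation}\label{count}
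1+\log^+_{1/\theta}\frac{\tau_k}{\xi_k}
+\frac{\tau_k^2}{(1-\theta^2)\xi_k^2}\sum_{t\text{ leading}}\delta_t^2 .
\end{equation}
By sufficient decrease the last sum is at most $\Delta/\gamma_k$. By
Proposition~\ref{prop:grad} it suffices to add \eqref{count} over the stages
with $2^k\le C/\epsilon$.
\end{proof}

\section{A family of slow problems}\label{sec3}
All our examples have $m=2$, $n=7$, $S_1=S_2=\{1,\dots,7\}$ and $x^0=0$. The
variables are $(r,u)\in\R\times\R^6$, in this order, and $X=\R\times U$ with
$0\in U$. The other data are a small $g>0$, a switch $G\in\{0,1\}$, and slopes
$F_1,\dots,F_6\in(0,R/2]$, where $R=4g/\theta$.

Define $h_i:\R\to\R$ by $h_i(0)=0$ and the following continuous derivative. It
equals $-g$ up to $3R$ (up to $5R$ if $i=3$), and passes linearly to $-F_i$ over
the next interval of length $R$. It then stays at $-F_i$ up to $T_i=1/F_i$, and
increases with slope $1$ after that. Let
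\[
\omega(t)=gt\,\max\{1-|t|/R,\,0\}^2,\qquad
\sigma(r)=3z^2-2z^3\ \text{ with }z=\min\{|r|/R,\,1\},
\]
and set
\begin{equation}\label{family}
f_1(r,u)=\tfrac12(r-G)^2+\sum_{i=1}^6\big[h_i(u_i)+\sigma(r)\omega(u_i)\big],
\qquad f_2(r,u)=f_1(-r,u).
\end{equation}
When $G=1$, the two terms pull their copies of $r$ apart. The product
$\sigma\omega$ hides the slope at $u=0$ from any copy with $|r|\ge R$.

\begin{proposition}
For small $g$, problem \eqref{family} satisfies Assumption~\ref{ass} with $L=4$
and $\Delta=14$.
\end{proposition}
\begin{proof}
The functions $h_i,\omega,\sigma$ are $C^1$ and piecewise $C^2$, with
\[
|h_i''|\le1,\quad |\omega|\le\tfrac{4}{27}gR,\quad
-\tfrac g3\le\omega'\le g,\quad |\omega''|\le1,\quad
|\sigma'|\le\tfrac{3}{2R},\quad |\sigma''|\le\tfrac6{R^2}.
\]
The diagonal part of $\nabla^2f_1$ thus has norm at most $7/3$, and the rest has
norm at most $3\sqrt6/8<1$. Each $h_i$ is coercive, with $\min h_i\ge-1-4R^2$.
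So $f_1$ is coercive and $f_1(0)-\min f_1\le\frac12+6(1+4R^2+gR)\le7$. The same
holds for $f_2$.
\end{proof}

\subsection{Behavior of the method}
Initially the two copies have equal tentative stepsizes, and
\begin{equation}\label{mirror}
y_1=(r,u),\qquad y_2=(-r,u),\qquad x=(0,\Pi_U[u]).
\end{equation}
A sweep preserves this symmetry unless both signs are acceptable for $r$. That
cannot happen if $u=0$ or $\tau_k\ge4$, since $P_{\tau_k}$ is then convex in
$r$. In every run below we show that $u$ stays at $0$ while $\tau_k<4$. So
\eqref{mirror} holds throughout, and we follow only the first copy $(r,u)$. At
the iterates,
\begin{equation}\label{gradf}
\nabla f(0,v)=2\big(0,h_1'(v_1),\dots,h_6'(v_6)\big).
\end{equation}

Let $\psi_i=h_i+\sigma(r)\omega$. In a sweep that begins with $u\in U$, a step
$s$ on $u_i$ is acceptable if and only if
\begin{equation}\label{free}
\psi_i(u_i+s)-\psi_i(u_i)\le-(\tau_k/2+\gamma_k)s^2 .
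\end{equation}
We have $\psi_i'\ge-R/2$ everywhere and $\psi_i'\le0$ up to $T_i$. If
$u_i\le T_i$, every acceptable step in such a sweep therefore satisfies
\begin{equation}\label{short}
0<s<R/\tau_k .
\end{equation}

\begin{proposition}\label{prop:sleep}
Let $G=1$, let $\{\tau_k\}$ be nondecreasing, and let $g$ be small in terms of
$\theta$. Then no step on $u$ is accepted in any stage with $\tau_k\le1/(4R)$.
\end{proposition}
\begin{proof}
By induction the stage begins with $u=0$. Write $\tau=\tau_k$, $r^*=1/(1+\tau)$
and $d=r^*-r$. Step 1 ensures $(r-1)^2+\tau r^2\le1$, that is, $|d|\le r^*$.
While $u=0$, a step $s$ on $r$ is acceptable exactly when it has the sign of $d$
and $\rho|s|\le|d|$, where
$\rho=\frac12+\gamma_k/(1+\tau)\in(\frac12,\frac32)$. So $|d|$ never increases,
and a successful search takes the largest power of $\theta$ not exceeding
$|d|/\rho$.

Let $\ell_0$ be the first $\ell\ge0$ with $\theta^\ell\le2r^*$. The search on
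$r$ fails before sweep $\ell_0$. We claim that $|d|\le r^*/2$ from sweep
$\ell_0+J$ on, where $J$ depends only on $\theta$. While $|d|>r^*/2$, the step
lengths are nonincreasing powers of $\theta$ in $(\theta r^*/3,\,2r^*)$. A step
either reduces $|d|$ by more than $\theta r^*/3$, or overshoots and leaves
$|d|<|s|/2$, in which case the next step is strictly shorter. This bounds the
number of steps. From sweep $\ell_0$ on, the tentative stepsize is at most
$2r^*$, and it succeeds once it is at most $r^*/3$. This bounds every run of
failures and proves the claim.

In sweep $\ell$, each $u_i$ is tried with stepsize $\theta^\ell$. For
$\ell<\ell_0+J$ we have $\theta^\ell\ge2r^*\theta^J\ge\theta^J/\tau$, and the
search fails by \eqref{short} if $R\le\theta^J$. For larger $\ell$ we have
$r\ge r^*/2\ge1/(4\tau)\ge R$, so $\sigma(r)=1$. Then
$\psi_i(s)=\omega(s)-gs\ge-s^2/2$ for $0<s<R$, and the search fails by
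\eqref{free} and \eqref{short}.
\end{proof}

\begin{theorem}\label{thm:cubic}
For every $\theta\in(0,1)$ and all small $\epsilon$, there is an unconstrained
problem with $m=2$ and $n=7$, satisfying Assumption~\ref{ass} with $L=4$ and
$\Delta=14$, that has the following property. For all nondecreasing
$\tau_k\ge1$, all $\xi_k>0$ and all $\gamma_k\in(0,\tau_k]$, the method needs at
least $\theta^2/(64\epsilon^3)$ sweeps to produce an $\epsilon$-stationary
iterate.
\end{theorem}
\begin{proof}
Take $G=1$, $U=\R^6$ and $F_i=g=\epsilon$. By \eqref{gradf}, no iterate is
$\epsilon$-stationary until $u_1>1/g$. By Proposition~\ref{prop:sleep} and
\eqref{short}, a sweep increases $u_1$ by less than
$4R^2=64\epsilon^2/\theta^2$.
\end{proof}

This problem does not depend on the parameter sequences, so they may also be
chosen adaptively.

\section{A lower bound with two linear constraints}\label{sec4}
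From now on $\gamma_k=\gamma\in(0,1)$. In a stage with parameter $\tau$, let
$\vartheta=\frac12+\gamma/\tau$. For $d>0$, let $\st(d)$ be the largest power of
$\theta$ not exceeding $d/\vartheta$.

Suppose that a sweep begins at $u$, and that $\psi_i$ has constant slope $-F$ on
an interval containing $u_i$ and the trial points. Define the \emph{residual}
\begin{equation}\label{residual}
d_i=F/\tau-(u-\Pi_U[u])_i .
\end{equation}
A step $s$ on $u_i$ changes $P_\tau$ by $\tau(s^2/2-d_is)$, so it is acceptable
exactly when $\vartheta s^2\le d_is$. Thus, for $d_i\ne0$, the search succeeds
if and only if its tentative stepsize is at most $\st(|d_i|)$, and the step is
then $\operatorname{sign}(d_i)\st(|d_i|)$.

\subsection{A cycle of the inner loop}\label{sec41}
Let $\nu=\frac3{16}(1/\theta-1)$, and fix $M\ge2$ with
$(5+14\nu)/(3M)<1-\theta$. Given $\tau$ and a power $\alpha$ of $\theta$, choose
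$\kappa>0$ such that $3M\kappa$ is a power of $\theta$ and
\begin{equation}\label{kappa}
\frac{2\gamma}{\tau}\le\kappa^2<\frac{2\gamma}{\theta^2\tau}.
\end{equation}
Set $\beta=3M\kappa\alpha$ and $\eta=\kappa^2/(1+7\kappa^2)$. The constraint
matrix is
\[
Q=\begin{pmatrix}1&0&1&-3\kappa&\kappa&2\kappa\\
0&1&1&-\kappa&-2\kappa&3\kappa\end{pmatrix},\qquad
QQ^T=(1+7\kappa^2)\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
The three phases of the cycle have the following steps and multipliers:
\begin{align*}
s^0&=(\alpha,0,\alpha,0,\beta,\beta),&
\lambda^0&=\nu\alpha\,(2,1),\\
s^1&=(-\alpha,\alpha,0,\beta,0,\beta),&
\lambda^1&=\lambda^0+\alpha\,\big(1+(5M-7)\eta,\,-M\eta\big),\\
s^2&=(0,-\alpha,-\alpha,\beta,\beta,0),&
\lambda^2&=\lambda^0+\alpha\,\big(M\eta,\,1+(4M-7)\eta\big).
\end{align*}
Their residuals will be
\begin{align*}
d^0&=(a_1\alpha,\ a_0\alpha,\ a_2\alpha,\ b_0\beta,\ b_1\beta,\ b_2\beta),\\
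d^1&=(-a_2\alpha,\ a_1\alpha,\ -a_0\alpha,\ b_2\beta,\ b_0\beta,\ b_1\beta),\\
d^2&=(a_0\alpha,\ -a_2\alpha,\ -a_1\alpha,\ b_1\beta,\ b_2\beta,\ b_0\beta),
\end{align*}
where
\begin{align*}
a_0&=\tfrac12-(M-1)\eta,& a_1&=\tfrac12+\eta,& a_2&=\tfrac12+(5M-8)\eta,\\
b_0&=\tfrac12-\tfrac1{6M},& b_1&=b_0+\tfrac{1+7(M-1)\eta}{3M},&
b_2&=b_0+\tfrac{3+7(2M-3)\eta}{3M}.
\end{align*}
Finally, we define the slopes and the step by which the cycle is entered:
\begin{equation}\label{slopes}
(F_1,\dots,F_6)=\tau(d^0+Q^T\lambda^0),\qquad
s^*=(\alpha,\alpha,\alpha/\theta,\theta\beta,\beta,\beta).
\end{equation}

\begin{proposition}\label{prop:cycle}
The following hold if $\tau$ is large in terms of $\theta$.
\begin{itemize}
\item[(a)] For all $i$ we have $0<F_i\le\tau\alpha/\theta$ and
$\st(F_i/\tau)=s_i^*$, and for $i\ge4$ we have $F_i\le\tau\beta/\theta$.
Moreover, $F_1+F_2-F_3\ge\frac{\sqrt3}{4}\tau\alpha$ and
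$QQ^T\lambda^1\le Qs^*$.
\item[(b)] Let $U=\{u:Qu\le q\}$. Suppose that a sweep begins with
$Qu-q=QQ^T\lambda^1$ and with tentative stepsizes $s^*$ on $u$. Then the
successive sweeps make the steps $s^1,s^2,s^0,s^1,\dots$ on $u$, as long as the
stage lasts and each $u_i$ and its trial points lie in an interval where
$\psi_i'=-F_i$.
\end{itemize}
\end{proposition}
\begin{proof}
As $\tau\to\infty$ we have $\kappa,\eta\to0$ and $\vartheta\to\frac12$,
uniformly in $\gamma$ and $\alpha$.

(a) The ratios $F_i/(\tau\alpha)$ for $i\le3$ and $F_i/(\tau\beta)$ for $i\ge4$
tend, in order, to
\[
\tfrac12+2\nu,\quad\tfrac12+\nu,\quad\tfrac12+3\nu,\quad
\tfrac12-\tfrac{1+14\nu}{6M},\quad\tfrac12+\tfrac1{6M},\quad
\tfrac12+\tfrac{5+14\nu}{6M}.
\]
We have $\frac1{2\theta}=\frac12+\frac83\nu$ and
$\frac1{2\theta^2}\ge\frac12+\frac{16}3\nu$. With the choice of $M$, this places
the third limit in $(\frac1{2\theta},\frac1{2\theta^2})$, the fourth in
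$(\frac\theta2,\frac12)$, and the others in $(\frac12,\frac1{2\theta})$. All six
are below $1/\theta$, and $(F_1+F_2-F_3)/(\tau\alpha)\to\frac12$. Finally,
\[
QQ^T\lambda^1/\alpha\to(2+5\nu,\ 1+4\nu),\qquad
Qs^*/\alpha\to(2+\tfrac{16}3\nu,\ 2+\tfrac{16}3\nu).
\]

(b) Multiplying out gives
\begin{align*}
Qs^0&=\alpha(2+9M\kappa^2,\,1+3M\kappa^2)=QQ^T(\lambda^1-\lambda^0),\\
-Qs^2&=\alpha(1+6M\kappa^2,\,2+9M\kappa^2)=QQ^T(\lambda^2-\lambda^0),
\end{align*}
and $Q(s^0+s^1+s^2)=0$. Using $\kappa\alpha=\beta/(3M)$, it also gives
$d^0-d^t=Q^T(\lambda^t-\lambda^0)$ for $t=1,2$. So, with $t$ taken modulo $3$,
\begin{equation}\label{identities}
Qs^t=QQ^T(\lambda^{t+1}-\lambda^t),\qquad
d^t_i=F_i/\tau-(Q^T\lambda^t)_i .
\end{equation}
For large $\tau$ all $\lambda^t$ are positive. Also $\eta\ge\gamma/\tau$ by
\eqref{kappa}, and so
\begin{equation}\label{thresholds}
0<a_0,b_0<\vartheta\le a_1,a_2,b_1,b_2<\vartheta/\theta .
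\end{equation}

Say that $u$ is in phase $t$ if $Qu-q=QQ^T\lambda^t$. In that case
$\Pi_U[u]=u-Q^T\lambda^t$, because both constraints are active at this point and
$\lambda^t\ge0$. By \eqref{identities}, the residual \eqref{residual} is $d^t$.

Call $\alpha$ the nominal stepsize of $u_1,u_2,u_3$, and $\beta$ that of
$u_4,u_5,u_6$. By \eqref{thresholds}, the sweep makes the step $s^t$ provided
that the tentative stepsize is at most nominal where $s_i^t\ne0$ and at least
nominal where $s_i^t=0$. By \eqref{identities}, the new point is then in phase
$t+1$.

The stepsizes $s^*$ meet this requirement for $t=1$. After that sweep, no
tentative stepsize exceeds its nominal value. Each zero entry of $s^{t+1}$ is a
nonzero entry of $s^t$, so its tentative stepsize is exactly nominal. The claim
follows by induction.
\end{proof}

\subsection{Reaching the cycle}
It remains to lead the method from $x^0$ into the cycle, in a stage where
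$\tau_k$ is at least of order $1/\epsilon$.

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is $c>0$ such that the following holds for
every $\gamma\in(0,1)$ and all $0<\epsilon\le\epsilon_0(\theta,\gamma)$. Let
$\tau_k\ge1$ be any nondecreasing sequence, let $\xi_k>0$ be any nonincreasing
sequence, and let $\gamma_k=\gamma$. Then there is a problem with $m=2$, $n=7$
and at most two linear inequality constraints, satisfying Assumption~\ref{ass}
with $L=4$ and $\Delta=14$, on which no iterate is $\epsilon$-stationary during
the first $c\gamma^{-1}\epsilon^{-4}$ sweeps.
\end{theorem}
\begin{proof}
Implied constants depend only on $\theta$. Let
$\bar\tau=\theta^3/(64\epsilon)$. We choose $G$ and $g$ as follows.
\begin{itemize}
\item[(A)] If some $k$ has $\tau_k\le\bar\tau$ and $\xi_k\le4\epsilon/\theta$,
take $G=1$ and $g=4\epsilon/\theta^2$. Then $\bar\tau=1/(4R)$.
\item[(B)] Otherwise take $G=0$ and $g=2\epsilon/\theta$.
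\end{itemize}

\smallskip\noindent\emph{Step 1: a reference run.}
Run the method with $F_i=g$ for all $i$ and $U=\R^6$. The six components of $u$
have a common value $w$, and by \eqref{gradf} no iterate with $w\le1/g$ is
$\epsilon$-stationary. If no sweep ends with $w\ge2R$, we are done. Otherwise
call the first such sweep the \emph{release}. Let $K$ be its stage,
$\tau=\tau_K$ and $\alpha=\st(g/\tau)$. We claim that the release makes the step
$\alpha$, and that
\begin{equation}\label{release}
\tau>\bar\tau,\qquad \theta g<\tau\alpha<2g,\qquad \alpha>\xi_K/\tau .
\end{equation}
The middle inequalities follow from the first, since then
$\frac12<\vartheta\le1$.

In case (A), Proposition~\ref{prop:sleep} gives $\tau>\bar\tau$. Monotonicity of
the two sequences then gives $\xi_K\le4\epsilon/\theta=\theta g<\tau\alpha$. By
\eqref{short} the release begins at $w>R$, where $\omega$ vanishes, so its step
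is $\alpha$.

In case (B), $r$ stays at $0$. Let the first accepted step occur in sweep $\ell$
of stage $k$. Its length $a=\st(g/\tau_k)$ satisfies
$\theta^\ell\le a<2g/\tau_k<1$, so $\ell\ge1$. Sweep $\ell-1$ left all tentative
stepsizes equal to $\theta^\ell$ and did not end the stage, so $a>\xi_k/\tau_k$.
Hence $\xi_k<2g=4\epsilon/\theta$, which in case (B) forces $\tau_k>\bar\tau$.
Every further sweep up to the release repeats the step $a$, so the stage goes
on. Thus $k=K$ and $a=\alpha$, and the claim is proved.

Suppose that $\tau>\gamma^{-1}\epsilon^{-2}$. By \eqref{short}, reaching $w>1/g$
takes at least $(1/g-3R)\tau/R=\Omega(\gamma^{-1}\epsilon^{-4})$ further sweeps,
and we are done. So assume $\tau\le\gamma^{-1}\epsilon^{-2}$. Apply
Section~\ref{sec41} to $\tau$ and $\alpha$, and note that
$\kappa\ge\gamma\epsilon$ by \eqref{kappa}.

\smallskip\noindent\emph{Step 2: changing the slopes.}
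Take the slopes \eqref{slopes}, still with $U=\R^6$. They are admissible, since
$F_i\le\tau\alpha/\theta<R/2$. By \eqref{short}, the run up to and including the
release depends only on the $h_i$ on $(-\infty,3R]$, so it is unchanged. We
follow the run after the release, for as long as $u_i\le T_i/4$ for all $i$.

Here $\omega$ vanishes and $-h_i'$ lies between $g$ and $F_i$. By \eqref{free}
and Proposition~\ref{prop:cycle}(a), every power of $\theta$ up to
$\min\{\alpha,s_i^*\}$ is an acceptable step on $u_i$, and none above
$\max\{\alpha,s_i^*\}$ is. It follows that:
\begin{itemize}
\item[-] $u_1$ and $u_2$ advance by $\alpha$ in every sweep, so stage $K$ goes
on by \eqref{release};
\item[-] $u_3$ advances by $\alpha$ while $u_3\le4R$, since its slope is $-g$ up
to $5R$;
\item[-] all nonzero steps on $u$ lie in $[\theta\beta,\alpha/\theta]$, and no
$u_i$ fails more than $O(\log\frac1\kappa)$ times in a row.
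\end{itemize}
After $O(\frac R\beta\log\frac1\kappa)$ sweeps all $u_i$ are at least $7R$,
where the slopes are $-F_i$. Once a search succeeds there, it makes the step
$s_i^*$ in every sweep. So after $O(\log\frac1\kappa)$ more sweeps, some sweep
makes the step $s^*$. Let $\hat u$ be its end point. For small $\epsilon$,
\[
\hat u_i=O\Big(\frac R\kappa\log\frac1\kappa\Big)
=O\Big(\frac1\gamma\log\frac1{\gamma\epsilon}\Big)
<\frac1{2R}\le\frac{T_i}4 ,
\]
so the run does stay in the range considered.

\smallskip\noindent\emph{Step 3: placing the constraints.}
Let $q=Q\hat u-QQ^T\lambda^1$ and $U=\{u:Qu\le q\}$. Up to the release we have
$Qu=(2w,2w)$, which is largest at the release. After it, every sweep increases
both entries of $Qu$ by at least $\alpha-3\kappa\alpha/\theta>0$. So all values
of $u$ at the start of a sweep before $\hat u$ is reached, including $0$,
satisfy
\[
Qu\le Q(\hat u-s^*)\le q
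\]
by Proposition~\ref{prop:cycle}(a). The run with $X=\R\times U$ is therefore the
same until $u=\hat u$. At that point Proposition~\ref{prop:cycle}(b) applies.
Every sweep of the cycle contains a step of length $\alpha$, so the stage still
goes on.

During the cycle $u_1,u_2,u_3$ stay within $\alpha$ of their values in $\hat u$,
and $u_4,u_5,u_6$ advance by at most $\beta$ per sweep. The trial points and
$\Pi_U[u]$ are within $O(\alpha)$ of $u$, and $\alpha=O(R/\tau)$. Hence the
$i$-th components of all these points stay in $[6R,T_i]$ until some $u_i$ with
$i\ge4$ has advanced by $T_i/2\ge\theta/(2\tau\beta)$. The cycle thus lasts at
least $\lfloor\theta/(2\tau\beta^2)\rfloor$ sweeps. By \eqref{kappa} and
\eqref{release},
\[
\frac{\theta}{2\tau\beta^2}
=\frac{\theta}{18M^2\tau\kappa^2\alpha^2}
>\frac{\theta^3\tau^2}{144M^2\gamma g^2}
=\Omega(\gamma^{-1}\epsilon^{-4}).
\]

\smallskip\noindent\emph{Step 4: none of these iterates is
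$\epsilon$-stationary.}
The set $X$ is invariant under translation along the unit vector
$e=(0,1,1,-1,0,0,0)/\sqrt3$. So $\Pi_X$ preserves inner products with $e$, and
$\chi(x)\ge|e^T\nabla f(x)|$. By \eqref{gradf}, at $x=(0,v)$,
\[
\chi(x)\ge\tfrac2{\sqrt3}D,\qquad D=-h_1'(v_1)-h_2'(v_2)+h_3'(v_3).
\]
Note that $g<F_3$, because $\st(g/\tau)<\st(F_3/\tau)$. Each iterate considered
satisfies $v_1=v_2=v_3\le5R$ or $v_1,v_2\ge4R$. In the first case $h_3'=-g$, and
$-h_1'-h_2'$ lies between $2g$ and $F_1+F_2$. In the second case
$-h_1'-h_2'=F_1+F_2$ and $h_3'\ge-F_3$. In both cases
\[
D\ge\min\{g,\,F_1+F_2-F_3\}\ge\tfrac{\sqrt3}4\tau\alpha .
\]
Therefore $\chi(x)\ge\tau\alpha/2>\theta g/2\ge\epsilon$.
\end{proof}

\section{The case of bound constraints}\label{sec5}
The cycle relies on a projection that couples different coordinates. We now show
that nothing similar can happen when $X$ is a box, that is, a product of closed,
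possibly unbounded intervals. Over a bounded number of sweeps, the decrease of
$P_\tau$ is then proportional to $\tau$, although the line-search only enforces
a decrease proportional to $\gamma$. In the next statement the inner loop is
continued without its stopping test.

\begin{proposition}\label{prop:box}
Let Assumption~\ref{ass} hold, let $X$ be a box, let $\gamma_k=\gamma\in(0,1)$,
and let $W=2^{N+1}$. There is $c>0$, depending only on $m,n,L,\theta,\gamma$,
such that for every leading sweep $t$, the inner iterations $t,\dots,t+W-1$
decrease $P_\tau$ by at least $c\tau\delta_t^2$.
\end{proposition}
\begin{proof}
Suppose not. Then there is a sequence of problems with the same index sets, each
with a parameter $\tau$ and a leading sweep, along which the decrease is
$o(\tau\delta^2)$, where $\delta=\delta_t$. The decrease is at least
$\gamma\delta^2$, so $\tau\to\infty$. Number the sweeps $0,\dots,W-1$. All
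asymptotic statements refer to this sequence of problems.

\smallskip\noindent\emph{Step 1: long steps are reflections.}
Sweep $0$ begins with $\nabla_yP_\tau=O(\tau\delta)$, by
Proposition~\ref{prop:grad}. For $\tau\ge2L$, an acceptable step is no longer
than $4\|\nabla_yP_\tau\|/\tau$. Since $Ex$ is the projection of $y$ onto $EX$,
the point $x$ moves no more than $y$. By induction, all steps in these sweeps
are $O(\delta)$ and $\nabla_yP_\tau$ stays $O(\tau\delta)$. An update from $x$
to $x'$ decreases $P_\tau$ by at least $\frac\tau2\|x'-x\|^2$, so $x$ moves by
only $o(\delta)$.

Let $s_p^\ell$ be the step of component $p$ in sweep $\ell$, and let $d_p^\ell$
be the value of $-e_p^T\nabla_yP_\tau/\tau$ just before it. Passing to a
subsequence, assume $s_p^\ell/\delta\to\bar s_p^\ell$ and
$d_p^\ell/\delta\to\bar d_p^\ell$. A step $s$ changes $P_\tau$ by
\begin{equation}\label{change}
\tau(s^2/2-d_p^\ell s)+O(s^2).
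\end{equation}
For the steps taken, this change is $o(\tau\delta^2)$. Also $\nabla\Phi/\tau$
varies by $o(\delta)$. Hence
\[
\bar s_p^\ell\in\{0,\,2\bar d_p^\ell\},\qquad
\bar d_p^{\ell+1}=\bar d_p^\ell-\bar s_p^\ell .
\]
So $|\bar d_p^\ell|$ does not depend on $\ell$. Call $p$ \emph{large} if this
number is positive, and \emph{small} otherwise. Small components move by
$o(\delta)$.

Fix $\rho<2$. By \eqref{change}, for large $\tau$ every step with the sign of
$d_p^\ell$ and length at most $\rho|d_p^\ell|$ is acceptable, and no step of the
opposite sign is. A successful search therefore has
$|s_p^\ell|\ge\theta|d_p^\ell|$. Moreover $|s_p^\ell|/\delta$ is zero or a power
of $\theta$, so it is eventually constant if its limit is positive. Thus,
eventually, each step of a large component is exactly $0$ or exactly
$2\bar d_p^\ell\delta$. Its nonzero steps alternate in sign, so it takes at most
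two values.

A component that makes a step of length $\delta$ in sweep $0$ is large, with
$|\bar d_p^\ell|=\frac12$. If its search fails at stepsize $\delta$, the next
one succeeds at $\theta\delta$. So it moves by $\delta$ in at least one of any
two consecutive sweeps.

\smallskip\noindent\emph{Step 2: the reflections cannot all be acceptable.}
Among the $2^N+1$ times $0,2,\dots,W$ there are two, $\ell_1<\ell_2$, at which
all large components have the same values. Let $\Sigma$ be the total change of
$P_\tau$ caused by the steps of large components in sweeps
$\ell_1,\dots,\ell_2-1$. By Step 1 and sufficient decrease,
$\Sigma\le-\gamma\delta^2$.

Consider the contribution of $\Phi$ to $\Sigma$. If the small components were
frozen at time $\ell_1$, it would telescope to zero. Freezing them alters each
summand by at most $L\cdot O(\delta)\cdot o(\delta)$. So this contribution is
$o(\delta^2)$.

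Let $B_i^\ell$ be the sum of the large copies of variable $i$ at time $\ell$.
The squares of the large components telescope, so the penalty contributes
\begin{equation}\label{work}
\tau\sum_{i=1}^n\sum_{\ell=\ell_1}^{\ell_2-1}
x_{(\ell),i}\,(B_i^\ell-B_i^{\ell+1}).
\end{equation}
Because $X$ is a box, $x_{(\ell),i}$ is a nondecreasing function of the sum of
all copies of variable $i$. If $B_i^\ell>B_i^{\ell'}$, the difference is a fixed
positive multiple of $\delta$, while the small copies move by $o(\delta)$. Hence
$x_{(\ell),i}\ge x_{(\ell'),i}$. The numbers $B_i^{\ell+1}$ in \eqref{work} are
a cyclic permutation of the numbers $B_i^\ell$, so \eqref{work} is nonnegative
by the rearrangement inequality. Thus $\Sigma\ge-o(\delta^2)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:box}
Let Assumption~\ref{ass} hold and let $X$ be a box. Let $\tau_k=2^k$,
$\xi_k=2^{-k}$ and $\gamma_k=\gamma\in(0,1)$. For $\epsilon\in(0,1)$, an
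$\epsilon$-stationary $x^k$ is produced within $C'\epsilon^{-3}$ sweeps, where
$C'$ depends only on $m,n,L,\Delta,\theta,\gamma$.
\end{theorem}
\begin{proof}
Each inner iteration lies in at most $W$ of the windows in
Proposition~\ref{prop:box}. So the sum in \eqref{count} is at most
$W\Delta/(c\tau_k)$, and we conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusions}\label{sec6}
Under Assumption~\ref{ass}, the best worst-case order that \texttt{PDDF} attains
with prescribed nondecreasing $\tau_k\ge1$ and nonincreasing $\xi_k$ is
$\epsilon^{-4}$ over convex sets and $\epsilon^{-3}$ over boxes. Both orders
already occur with two terms and seven variables. Replacing $\gamma$ by
$\gamma\tau_k$ in the line-search removes the gap between them. By
Theorem~\ref{thm:cubic}, the order $\epsilon^{-2}$ of other derivative-free
methods would require a further change. The multiplier updates suggested in
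\cite{CLPS} are a natural candidate.

Our results concern the method analyzed in \cite{CLPS}. The implementation
tested there also enforces bounds inside the line-search and ends with a
refinement phase on $f$, neither of which we study. The problem in
Theorem~\ref{thm:main} depends on $\epsilon$ and on the parameter sequences, so
that theorem does not cover rules that adapt them to the run. The constant in
Theorem~\ref{thm:box} is not explicit, and its growth with the dimension remains
open.

\end{document}
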